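# A Short Proof of the Convergence Rates in Instrumental Factor Models for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Kim and Kim (2023), which bounds the errors of functional projected principal components whether the time horizon is fixed or grows. We work with their normalization, well-separated eigenvalues, and a sieve of dimension $J=o(\sqrt N)$. The unexplained loadings have bounded average variance. They and the errors are weakly dependent at a common functional argument, as in the original proof. The argument consists of one eigenvector expansion and one second-moment calculation. It needs no rotation matrix, no mixing condition and no tail condition. It also improves the sieve term, from $J^{-\kappa}$ to $J^{-2\kappa}$ for the factors and from $J^{1-\kappa}$ to $J^{-\kappa}$ for the loadings and sieve coefficients.

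## 1 Introduction

Factor models summarize a large panel by a few latent time series. Their estimation by principal component analysis (hereafter, PCA) is usually justified by letting both the cross-sectional dimension $N$ and the time horizon $T$ diverge, as in Bai and Ng (2002) and Bai (2003). Connor and Linton (2007) and Connor et al. (2012) model the loadings as functions of observed characteristics. Fan et al. (2016) show that, in such a model, projecting the panel on $J$ basis functions of each characteristic before applying PCA gives consistency even for fixed $T$.

Kim and Kim (2023, hereafter KK) carry this method over to panels of functions. Their main result, Theorem 3.1, states that under regularity conditions and $J=o(\sqrt N)$,

$$
\begin{aligned}
\frac1T\|\widehat F-F\|^2&=O_p\Big(\frac1N+\frac1{J^\kappa}\Big),\\
\frac1N\|\widehat G-G\|^2+\|\widehat B-B\|^2&=O_p\Big(\frac J{N^2}+\frac J{NT}+\frac J{J^\kappa}+\frac{J\rho_N}N\Big).
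\end{aligned}\tag{1}
$$

Here $F$, $G$ and $B$ are the factors, the explained loadings and the sieve coefficients. The exponent $\kappa$ measures smoothness, and $\rho_N$ is the average variance of the unexplained loadings. The proof follows Fan et al. (2016), whose Theorem 4.1 treats scalar data. It introduces a rotation matrix, splits the factor error into fifteen terms, bounds several of them a second time, and then shows that the rotation is close to the identity. It rests on nine lemmas.

We replace this argument with two elementary lemmas. The first is deterministic. We treat a true factor as an approximate eigenvector of $Z^*Z$, where $Z$ is the scaled projected panel, and expand it in the exact eigenvectors $u_j$. The vectors $u_j$ are orthogonal, and so are their images $Zu_j$. The same expansion therefore controls both the factor error and the loading error. The second lemma bounds the second moment of a weighted cross-sectional sum of the noise. The only outside result from matrix analysis is Weyl's inequality.

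The resulting theorem contains (1) and has smaller sieve terms. Its assumptions are a subset of those of KK, read as their proof uses them. In particular, the eigenvalue gaps are bounded below, $\rho_N$ is bounded, and error covariances are summable at a common functional argument. Section 3 gives the details. Appendix B shows that the last condition cannot be replaced by bounds on double integrals.

Several earlier works are close to ours. Bai and Ng (2020) shorten the proofs for ordinary PCA with large $N$ and $T$, while retaining rotation matrices. Fan et al. (2020) survey the use of perturbation bounds in factor models, and Chen et al. (2020) bound singular subspace errors for projected tensor data. Bounding an eigenvector error by a residual over a gap is classical; see Davis and Kahan (1970) and Parlett (1998). Residual bounds in energy norms are also familiar in numerical analysis, see for instance Cancès et al. (2020). The two-sided form of our Lemma A.1 is that of Cai and Zhang (2018), who bound the left and right singular angles separately. We use none of these bounds. Our contribution is a direct derivation that also controls the length of the estimated loadings, together with the reduction of (1) to three norms of the noise.

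Section 2 recalls the model and the estimators. Section 3 states the assumptions and the theorem, and Section 4 concludes. The complete proof is in Appendix A.

**Notation and Preliminaries:** Let $\mathcal H=L^2([0,1],\mathbb R)$. An $m\times n$ matrix $A$ with entries in $\mathcal H$ is an operator from $\mathbb R^n$ to $\mathcal H^m$, and real matrices multiply it pointwise in $r\in[0,1]$. We write $\|\cdot\|$ for the Frobenius norm of a real matrix and for the Hilbert–Schmidt norm of an operator. Thus

$$
\|A\|^2=\int_0^1\|A(r)\|^2dr,\qquad A_1^*A_2=\int_0^1A_1(r)'A_2(r)\,dr .
$$

The norm is submultiplicative, and $\|A_1^*A_2\|^2\le\int_0^1\|A_1(r)'A_2(r)\|^2dr$ by Jensen's inequality. If $Q$ has orthonormal columns, then $\|AQ'\|=\|A\|$ and $\|AQ\|\le\|A\|$ whenever the products are defined.

Let $\psi_j(S)$ be the $j$-th largest eigenvalue of a real symmetric matrix $S$. Weyl's inequality states that $|\psi_j(S_1)-\psi_j(S_2)|\le\|S_1-S_2\|$ for every $j$ (Horn and Johnson, 2013, Section 4.3). We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $N$, $T$ or $J$.

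## 2 Instrumental Factor Model

### 2.1 Model

For $i\le N$ and $t\le T$, we observe characteristics $X_i\in\mathbb R^H$ and curves

$$
y_{it}(r)=\sum_{k=1}^K\{g_k(X_i,r)+\gamma_{ik}(r)\}f_{tk}+\varepsilon_{it}(r),\qquad r\in[0,1].
$$

The factors $f_{tk}$ are real, and the other terms belong to $\mathcal H$. The integers $K$ and $H$ are fixed and known. Each $g_k$ is additive in the characteristics and has the sieve expansion

$$
g_k(X_i,r)=\sum_{h=1}^H\sum_{j=1}^Jb_{j,kh}(r)\phi_j(X_{ih})+R_{ik}(r).
$$

Let $\Phi$ be the real $N\times JH$ matrix of the $\phi_j(X_{ih})$, and let $B$ be the $JH\times K$ matrix of the $b_{j,kh}$. Suppressing the dependence on $X$, the model reads

$$
Y=(G+\Gamma)F'+\varepsilon,\qquad G=\Phi B+R .
$$

### 2.2 Estimation

Let $P=\Phi(\Phi'\Phi)^{-1}\Phi'$. The columns of $\widehat F/\sqrt T$ are orthonormal eigenvectors for the $K$ largest eigenvalues of the real $T\times T$ matrix $(PY)^*PY$, in decreasing order. The other estimators are

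$$
\widehat G=\frac1TPY\widehat F,\qquad \widehat B=\frac1T(\Phi'\Phi)^{-1}\Phi'Y\widehat F .
$$

Eigenvectors are determined only up to sign. As in the proof of Lemma B.6 of KK, we choose the signs so that the diagonal of $\widehat F'F$ is nonnegative.

## 3 Asymptotic Theory

All constants in the following conditions are independent of $N$, $T$ and $J$.

**Assumption 3.1** (Identification). *Almost surely, $F'F/T=I_K$ and $G^*G/N=D=\operatorname{diag}(d_1,\dots,d_K)$. There are $M,\delta>0$ such that, with probability approaching one,*

$$
d_1\le M,\qquad d_k-d_{k+1}\ge2\delta\quad(k\le K),\qquad\text{where } d_{K+1}=0. \tag{2}
$$

This is Assumption 3.2 of KK, with the factors labeled in decreasing order of $d_k$. Condition (2) is automatic for a fixed $D$ with distinct positive entries. If $D$ varies with $N$, distinctness has to be uniform, as it must be in KK, who divide by the gaps after their equation (18).

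**Assumption 3.2** (Basis functions). *With probability approaching one, $\psi_{JH}(\Phi'\Phi/N)\ge d_{min}>0$. Moreover, $\max_{i,j,h}E[\phi_j(X_{ih})^2]=O(1)$.*

This is part of Assumption 3.3 of KK.

**Assumption 3.3** (Data generating process).

*(i) The process $\{\varepsilon_t\}_{t\le T}$ is stationary and independent of $(X,F)$.*

*(ii) For some $M_1<\infty$,*

$$
\frac1{NT}\sum_{i,j\le N}\ \sum_{s,t\le T}\int_0^1\big|E[\varepsilon_{it}(r)\varepsilon_{js}(r)]\big|\,dr\le M_1 .
$$

Condition (ii) is the second bound in Assumption 3.4(iii) of KK. Their display has one integral sign and two arguments, $r_1$ and $r_2$. They describe it as weak dependence at each $r$, and the proof of their Lemma C.1(4) invokes it in exactly the form above. We adopt that reading, and Appendix B shows what goes wrong with double integrals alone. Their other two dependence bounds, and their mixing and tail conditions, are not needed.

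**Assumption 3.4** (Loading components). *The matrix $\Gamma$ is independent of $X$, and $\sup_{r,i,k}E[g_k(X_i,r)^2]=O(1)$. With $\rho_N=\sup_{r,k}N^{-1}\sum_iE[\gamma_{ik}(r)^2]$, we have $\rho_N=O(1)$ and*

$$
\sup_{r,i,k}\sum_{j\le N}\big|E[\gamma_{ik}(r)\gamma_{jk}(r)]\big|=O(\rho_N).
$$

This is part of Assumption 3.5 of KK. They write $\rho_N<\infty$, and specify after their equation (12) that $\rho_N$ is bounded by a constant.

**Assumption 3.5** (Sieve approximation). *For some $\kappa\ge2$ and some constant $C$, almost surely $\sup_{r,i,k}R_{ik}(r)^2\le CJ^{-\kappa}$.*

This follows from Assumption 3.6(ii) of KK, since $H$ is fixed.

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold, and let $N,J\to\infty$ with $J=o(\sqrt N)$. Whether $T$ is fixed or grows,*

$$
\begin{aligned}
\frac1T\|\widehat F-F\|^2&=O_p\Big(\frac1N+\frac1{J^{2\kappa}}\Big),\\
\frac1N\|\widehat G-G\|^2&=O_p\Big(\frac J{N^2}+\frac J{NT}+\frac1{J^\kappa}+\frac{J\rho_N}N\Big),\\
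\|\widehat B-B\|^2&=O_p\Big(\frac J{N^2}+\frac J{NT}+\frac1{J^\kappa}+\frac{J\rho_N}N\Big).
\end{aligned}
$$

*In particular, the rates (1) hold.*

The rates have a simple interpretation. The scaled projected panel is a rank-$K$ signal plus a noise $W$. A perturbation bound based on $\|W\|$ alone gives only $J/N+J^{-\kappa}$ for the squared errors. To first order, however, the factor error depends only on the noise in the direction of the loadings. Likewise, the loading error depends only on the noise in the direction of the factors. The sieve error enters the factor rate at second order because $(I-P)R$ is orthogonal to $\Phi B$.

## 4 Conclusion

Under the assumptions of Section 3, the convergence rates of functional projected PCA follow from one eigenvector expansion and a second-moment bound. The argument treats fixed and growing $T$ together and sharpens the sieve terms. We have not considered the estimation of $\Gamma$ or of the number of factors, which are the subjects of Corollary 3.1 and Theorem 3.2 of KK. A natural next step is to see whether the same expansion gives a short route to limiting distributions.

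# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

*Proof.* We work on the event where (2) and the eigenvalue bound of Assumption 3.2 hold. Its probability tends to one. Put

$$
Q=\frac F{\sqrt T},\quad U=\frac{\widehat F}{\sqrt T},\quad A=\frac G{\sqrt N},\quad Z=\frac{PY}{\sqrt{NT}},\quad \Xi=\Gamma Q'+\frac\varepsilon{\sqrt T}.
$$

Then $Q'Q=I_K$, $A^*A=D$ and $ZU=\widehat G/\sqrt N$. Since $Y/\sqrt T=GQ'+\Xi$ and $(I-P)G=(I-P)R$,

$$
Z=AQ'+W,\qquad \sqrt N\,W=P\Xi-(I-P)RQ'. \tag{3}
$$

We need the three norms $w=\|W\|$, $\alpha=\|WQ\|$ and $\beta=\|A^*W\|$.

By Assumption 3.2, $\|P\Xi\|^2\le\|\Phi'\Xi\|^2/(d_{min}N)$, and the same holds with $\Xi Q$ in place of $\Xi$. Apply Lemma A.2 to each of the $JH$ columns of $\Phi$. Markov's inequality gives $\|P\Xi\|^2=O_p(J)$ and $\|P\Xi Q\|^2=O_p(J\rho_N+J/T)$. Also $\|R\|^2\lesssim NJ^{-\kappa}$. Hence, by (3),

$$
w^2=O_p\Big(\frac JN+\frac1{J^\kappa}\Big),\qquad 
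\alpha^2=O_p\Big(\frac{J\rho_N}N+\frac J{NT}+\frac1{J^\kappa}\Big). \tag{4}
$$

Next, $\sqrt NA=\Phi B+R$ and $P\Phi B=\Phi B$, so (3) gives

$$
A^*W=\frac1N(\Phi B)^*\Xi+\frac1{\sqrt N}R^*W .
$$

The entries of $\Phi B=G-R$ have second moments bounded uniformly in $r$. Lemma A.2, applied to its $K$ columns, gives $\|(\Phi B)^*\Xi\|^2=O_p(N)$. Therefore

$$
\beta^2=O_p\Big(\frac1N+\frac{w^2}{J^\kappa}\Big)=O_p\Big(\frac1N+\frac1{J^{2\kappa}}\Big). \tag{5}
$$

Since $w=o_p(1)$, Lemma A.1 applies with probability approaching one.

**Part 1: Factors.** By Lemma A.1, $\alpha\le w$ and $J^2=o(N)$,

$$
\frac1T\|\widehat F-F\|^2=\|U-Q\|^2\lesssim\beta^2+w^4=O_p\Big(\frac1N+\frac1{J^{2\kappa}}\Big).
$$

**Part 2: Loadings.** By (4) and (5), $w^2\beta^2=O_p(J/N^2+J^{-\kappa})$. Lemma A.1 then yields

$$
\frac1N\|\widehat G-G\|^2=\|ZU-A\|^2\lesssim\alpha^2+w^2\beta^2=O_p\Big(\frac J{N^2}+\frac J{NT}+\frac1{J^\kappa}+\frac{J\rho_N}N\Big).
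$$

**Part 3: Sieve coefficients.** We have $\Phi(\widehat B-B)=\widehat G-G+R$. By Assumption 3.2,

$$
\|\widehat B-B\|^2\le\frac{\|\widehat G-G+R\|^2}{d_{min}N}\lesssim\frac1N\|\widehat G-G\|^2+\frac1{J^\kappa},
$$

and Part 2 completes the proof. □

### A.2 Lemmas for Theorem 3.1

**Lemma A.1** (Perturbation). *Let $Z=AQ'+W$, where $Q=(q_1,\dots,q_K)$ is a real $T\times K$ matrix with $Q'Q=I_K$, and $A^*A=D$ is diagonal and satisfies (2). Let $u_1,\dots,u_T$ be orthonormal eigenvectors of $Z^*Z$ with eigenvalues $\hat d_1\ge\dots\ge\hat d_T$, and suppose $u_k'q_k\ge0$ for $k\le K$. Put*

$$
U=(u_1,\dots,u_K),\qquad w=\|W\|,\qquad\alpha=\|WQ\|,\qquad\beta=\|A^*W\|.
$$

*There is $w_0>0$ such that, if $w\le w_0$,*

$$
\|U-Q\|\lesssim\beta+w\alpha,\qquad\|ZU-A\|\lesssim\alpha+w\beta .
$$

*Both $w_0$ and the implied constants depend only on $K$, $M$ and $\delta$.*

*Proof of Lemma A.1.* Take $w_0\le1$. Then $\|A\|,\|Z\|\lesssim1$ and $\alpha,\beta\lesssim w\le1$. We have

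$$
Z^*Z-QDQ'=QA^*W+W^*AQ'+W^*W. \tag{6}
$$

Choose $w_0$ so small that the right side has norm at most $\delta$. The eigenvalues of $QDQ'$ are $d_1,\dots,d_K$ and $T-K$ zeros. Weyl's inequality and (2) therefore give

$$
|\hat d_j-d_k|\ge\delta\qquad\text{for all }k\le K\text{ and }j\ne k. \tag{7}
$$

Fix $k\le K$, let $a_k$ be the $k$-th column of $A$, and define the residual $e=(Z^*Z-d_kI)q_k$. By (6),

$$
e=QA^*Wq_k+W^*(a_k+Wq_k),\qquad Q'e=A^*Wq_k+(WQ)^*(a_k+Wq_k).
$$

Thus $\|e\|\le2\beta+w\alpha$ and $\|Q'e\|\lesssim\alpha$. Since $Ze=AQ'e+We$, it follows that $\|Ze\|\lesssim\alpha+w\beta$.

Now expand $q_k=\sum_jc_ju_j$ and put $v=\sum_{j\ne k}c_ju_j$. Then $e=\sum_j(\hat d_j-d_k)c_ju_j$. Both $\{u_j\}$ and $\{Zu_j\}$ are orthogonal families, so (7) and Pythagoras' theorem give

$$
\|v\|\le\frac{\|e\|}\delta\lesssim\beta+w\alpha,\qquad\|Zv\|\le\frac{\|Ze\|}\delta\lesssim\alpha+w\beta .
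$$

As $0\le c_k\le1$, we also have

$$
0\le1-c_k\le1-c_k^2=\|v\|^2\lesssim\beta^2+w^2\alpha^2\lesssim w\beta+\alpha .
$$

Finally, $Zq_k=a_k+Wq_k$, and hence

$$
u_k-q_k=(1-c_k)u_k-v,\qquad Zu_k-a_k=(1-c_k)Zu_k-Zv+Wq_k .
$$

The first vector has norm at most $\|v\|^2+\|v\|\le2\|v\|$. Each of the three terms in the second has norm $\lesssim\alpha+w\beta$. Summing over $k$ proves the lemma. □

**Lemma A.2** (Second moments). *Let Assumptions 3.1, 3.3 and 3.4 hold, and let $Q=F/\sqrt T$ and $\Xi=\Gamma Q'+\varepsilon/\sqrt T$. If $b\in\mathcal H^N$ is a function of $X$ with $\sup_{i,r}E[b_i(r)^2]\le C_0$, then*

$$
E\int_0^1\|b(r)'\Xi(r)\|^2dr\lesssim N,\qquad E\int_0^1\|b(r)'\Xi(r)Q\|^2dr\lesssim N\Big(\rho_N+\frac1T\Big).
$$

*The implied constants depend on $b$ only through $C_0$.*

*Proof of Lemma A.2.* We omit the argument $r$. By the Cauchy–Schwarz inequality, $E|b_ib_j|\le C_0$. Since $\Gamma$ is independent of $X$,

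$$
E\int_0^1\|b'\Gamma\|^2dr\le C_0\sum_{k,i,j}\int_0^1|E[\gamma_{ik}\gamma_{jk}]|\,dr\lesssim N\rho_N. \tag{8}
$$

We claim that, for every $v\in\mathbb R^T$ that is a function of $F$ and satisfies $\|v\|\le1$,

$$
E\int_0^1(b'\varepsilon v)^2dr\lesssim N. \tag{9}
$$

At the cost of a factor of four, we may assume that $v$ is supported on the first $\lceil T/2\rceil$ dates or on the remaining ones. Only lags $|\ell|\le T/2$ then occur. By stationarity, $m_{ij}(\ell)=|E[\varepsilon_{it}\varepsilon_{j,t+\ell}]|$ does not depend on $t$. Independence and the inequality $\sum_t|v_tv_{t+\ell}|\le1$ give

$$
E\big[(b'\varepsilon v)^2\mid X,F\big]\le\sum_{i,j}|b_ib_j|\sum_{|\ell|\le T/2}m_{ij}(\ell).
$$

Each such lag appears $T-|\ell|\ge T/2$ times in the sum of Assumption 3.3(ii). Taking expectations and integrating over $r$ therefore bounds the right side by $2C_0M_1N$, which proves (9).

It remains to observe that

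$$
\|b'\Xi\|^2\le2\|b'\Gamma\|^2+\frac2T\|b'\varepsilon\|^2,\qquad\|b'\Xi Q\|^2\le2\|b'\Gamma\|^2+\frac2T\|b'\varepsilon Q\|^2 .
$$

Apply (8) to both inequalities. Apply (9) to the $T$ coordinate vectors in the first and to the $K$ columns of $Q$ in the second. Since $\rho_N=O(1)$, the lemma follows. □

## B The Weak Dependence Condition

This section is not used in the proof. It shows that (1) can fail if the three bounds in Assumption 3.4(iii) of KK are imposed only as integrals over $(r_1,r_2)\in[0,1]^2$, when the law of the errors may depend on $N$.

Take $K=H=T=1$, $G\equiv1$ and $\Gamma=0$. Let the $X_i$ be independent and uniform on $[0,1]$, and use the orthonormal trigonometric basis with $\phi_1=1$ and $J=\lceil N^{1/4}\rceil$. Then $R=0$, so we may take $\kappa=4$. Moreover, $E\|\Phi'\Phi/N-I\|^2=O(J^2/N)\to0$.

Let $f$ be a random sign, and let $\xi$ be the step function with independent random signs on $N$ equal subintervals of $[0,1]$. Take $f$, $\xi$ and $X$ independent, and set $\varepsilon_i=N^{-1/4}\xi$ for every $i$. All these variables are bounded.

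Since $\iint|E[\xi(r_1)\xi(r_2)]|\,dr_1dr_2=1/N$, the first two quantities in Assumption 3.4(iii) of KK, read as double integrals, equal $N^{-1/2}$. The third is $N^{-1}$ times a sum of $N^2$ integrated covariances, each at most $N^{-1}$, so it is at most one. However, $\widehat F=F$ and $P\varepsilon=\varepsilon$, so that

$$
\frac1N\|\widehat G-G\|^2=\frac1N\|\varepsilon\|^2=N^{-1/2},
$$

whereas (1) would give $O_p(N^{-3/4})$. Assumption 3.3(ii) excludes this example, because its left side equals $\sqrt N$.
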